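\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newenvironment{proofidea}{\noindent{\bf Proof Idea: }}{\qed}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\act}{\mathit{Act}}
\newcommand{\tmax}{t_{\max}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\cof}{\operatorname{cof}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\view}{\operatorname{view}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\tent}{\operatorname{tent}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Finite Optimal Control for Concurrent Continuous-Time Markov Games, with Bounds on the Number of Switching Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
We extend finite optimal control for time-bounded reachability from turn-based to \emph{concurrent} continuous-time Markov games, that is, to finite zero-sum games in which the players move simultaneously.
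Piecewise constant strategies do not suffice for these games.
We show that both players have optimal timed-positional strategies with finitely many switching points, between which the supports are constant and the probabilities are analytic and monotone.
Furthermore, we bound the number of switching points: for $n$ locations, at most $k$ actions per player and location, exit rates up to $\lambda$, and time bound $\tmax$, it is at most $(1+\lambda\tmax)\cdot 4^{nk}\cdot(nk)^{O(n^4)}$.
The games may contain discrete locations, which are passed in zero time, provided that these do not form cycles.
Finally, we use such locations to show that the linear dependence on $\lambda\tmax$ is necessary, and that the exponent is optimal up to a constant factor when $n\geq 11$ and $k\geq n^3\log n$.
\end{abstract}

\section{Introduction}

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\setlength{\tabcolsep}{8pt}
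\begin{tabular}{c|c|c|}
 & $b_1$ & $b_2$\\ \hline
$a_1$ & goal with rate $1$ & no transition\\ \hline
$a_2$ & no transition & goal with rate $1$, sink with rate $1$\\ \hline
\end{tabular}
\caption{The only non-absorbing location of a concurrent game. The reachability player picks a row, the safety player a column. If the current value is $z$, then $a_1$ has to be played with probability $\frac{1-2z}{2-3z}$, and $z$ is never constant.}
\label{fig:example}
\end{figure}

Continuous-time Markov games (CTMGs) describe systems with exponentially distributed delays that are influenced by a controller and by a hostile environment.
In the verification literature they are usually turn-based: each location belongs to one player, who alone selects the action there~\cite{BFKKK,RS,FRSZ}.
This cannot express situations in which the effect of an action depends on what the opponent is secretly doing at the same moment, as with a sender and a jammer who both pick a frequency.
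Such situations call for \emph{concurrent} games, which are the standard model in game theory~\cite{Zachrisson,Levy,GuoZhang}.

We study the \emph{time-bounded reachability problem} for these games.
A reachability player tries to maximise the probability of reaching a goal region by a deadline $\tmax$, and a safety player tries to minimise it.

For turn-based games, Rabe and Schewe~\cite{RS} proved that optimal control is \emph{finite}: time can be cut into finitely many intervals, on each of which both players follow a fixed deterministic positional strategy.
For a single player, this goes back to Miller~\cite{Miller}.
The proof in~\cite{RS} rests on compactness and gives no bound on the number of intervals; the conditional decision procedure of Majumdar, Salamati, and Soudjani~\cite{MSS} finds this number by enumeration.
For concurrent games, measurable optimal timed-positional strategies are known to exist~\cite{Zachrisson,GuoZhang}.
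They have to randomise, and their probabilities may have to change all the time (Figure~\ref{fig:example}).
The existence results leave open whether the players can get by with finitely many changes to the \emph{set} of actions they use, and how many changes they need.

Questions of this kind have been studied for general differential equations.
Finiteness results and uniform bounds for mode switches are known for piecewise affine systems~\cite{CPS,Shen} and, by work of Sussmann~\cite{Sussmann}, for piecewise analytic systems whose pieces extend analytically beyond their regions.
For polynomial vector fields, Novikov and Yakovenko~\cite{NY} bound the number of isolated intersections of a bounded piece of a trajectory with an algebraic hypersurface by a tower of exponentials.
Much sharper bounds in the degree of the hypersurface hold under additional assumptions, with constants that depend on the field~\cite{Binyamini,BS}.
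The equations of a concurrent game belong to none of these classes.
For example, a diagonal matrix game with entries $y,z>0$ has the value $\frac{yz}{y+z}$, which has no analytic extension to the origin.

\paragraph{\bf Contributions. }
Our first contribution is to show that optimal control is finite for concurrent CTMGs with finitely many locations and actions (and, as in~\cite{RS}, no cycles of discrete locations).
Between two switching points, the supports of our strategies are constant, and their probabilities are analytic and monotone.
For turn-based games, the strategies are deterministic and piecewise constant, so the main theorem of~\cite{RS} is a special case.

The second contribution is an explicit bound.
With $n$ locations and at most $k$ actions per player and location,
\[(1+\lambda\tmax)\cdot 4^{nk}\cdot(nk)^{O(n^4)}\]
switching points suffice.
The rates enter only through the maximal exit rate $\lambda$.
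We obtain this from a bound on how often a trajectory of a Lipschitz vector field can visit a region, given by polynomial inequalities, on which the field is rational.
The denominator may vanish on the boundary of the region, and outside of the region we assume only Lipschitz continuity.

Our third contribution is a lower bound.
For $n\geq 11$ and $k\geq 3$, we construct games with discrete locations and $\lambda=2$ that require at least
\[(\lfloor\tmax/\pi\rfloor-1)\cdot 2^{(n-10)\lfloor (k-1)/2\rfloor}\]
switching points.
For $k\geq n^3\log n$, both exponents are $\Theta(nk)$. For smaller $k$, a gap remains.

\paragraph{\bf Structure of the Paper. }
After the preliminaries, we recall in Section~\ref{sec:optimal} how optimal strategies arise from a differential equation.
We prove finite optimal control first for games without discrete locations (Section~\ref{sec:finite}), and then lift it to the full model (Section~\ref{sec:discrete}).
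Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:variances} discusses variations of the setting.
The geometric argument behind the upper bound does not refer to games and is given in the appendix.

\section{Preliminaries}

A \emph{concurrent continuous-time Markov game} consists of
\begin{itemize}
\item a finite set $L$ of locations, split into \emph{continuous} locations $L_c$ and \emph{discrete} locations $L_d$,
\item a goal region $G\subseteq L$ and an initial distribution $\nu$ on $L$,
\item finite non-empty sets $\act_r(l)$ and $\act_s(l)$ of actions of the reachability and the safety player, for each $l\in L$,
\item real rates $\mathbf R(l,a,b,l')\geq 0$ for $l\in L_c$, $a\in\act_r(l)$, $b\in\act_s(l)$, $l'\in L$, and
\item distributions $\mathbf P(l,a,b,\cdot)$ on $L$ for $l\in L_d$, $a\in\act_r(l)$, $b\in\act_s(l)$.
\end{itemize}
Following~\cite{RS}, we require that no transition of positive rate or probability leaves $G$, and that such transitions form no cycle within $L_d$.
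A location is \emph{turn-based} if one of its two action sets is a singleton.
The games of~\cite{RS} are those in which all locations are turn-based.

Throughout the paper, $n\geq 2$ is the number of locations, $k\geq 2$ bounds the size of all action sets, $\lambda$ is the maximum of the exit rates $\sum_{l'}\mathbf R(l,a,b,l')$, and $\tmax>0$ is the time bound.
All constants hidden in the $O$-notation are absolute.

\paragraph{\bf Paths and Strategies. }
A \emph{timed path} records the locations visited so far, together with the time and the pair of actions of each transition.
A \emph{strategy} is a measurable function that maps a timed path and the current time to a distribution over the player's actions in the last location $l$ of the path.
It is \emph{timed-positional} if it depends only on $l$ and the current time.

Let the players currently choose the distributions $p$ and $q$.
If $l$ is continuous, a transition to $l'$ with actions $(a,b)$ occurs with rate $p(a)q(b)\mathbf R(l,a,b,l')$.
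If $l$ is discrete, it occurs immediately with probability $p(a)q(b)\mathbf P(l,a,b,l')$.
The rates are bounded and $L_d$ has no cycles, so almost surely only finitely many transitions occur in $[0,\tmax]$.

\paragraph{\bf Time-Bounded Reachability. }
The payoff of a pair of strategies is the probability that $G$ is reached by time $\tmax$, starting from $\nu$ at time $0$.
The game has \emph{value} $v$ if the reachability player can guarantee a payoff of at least $v$, and the safety player a payoff of at most $v$, against all strategies of the opponent.
Strategies that provide these guarantees are \emph{optimal}.

\paragraph{\bf Finite Control. }
A timed-positional strategy $\mathcal S$ is \emph{finite with $N$ switching points} if there are times $0=t_0<t_1<\dots<t_{N+1}=\tmax$ such that, on each interval $(t_i,t_{i+1})$, every function $t\mapsto\mathcal S(l,t)(a)$ is
\begin{itemize}
\item real analytic and (weakly) monotone, and
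\item either positive everywhere or zero everywhere.
\end{itemize}
For a deterministic strategy, this says that $\mathcal S$ is positional on each interval.

\paragraph{\bf Matrix Games. }
We write $\val M$ for the value of the matrix game $M$, in which the row player maximises.
It changes by at most $\varepsilon$ if each entry does.
For a square matrix $M'$, let $\cof M'=\one^\top\adj(M')\one$, where $\adj$ is the adjugate (which is $1$ for $1\times 1$ matrices) and $\one$ is the all-ones vector.

\begin{lemma}[Shapley and Snow~\cite{SS}]\label{lem:kernel}
Every real matrix $M$ has a non-empty square submatrix $M'$ with $\cof M'\neq 0$ such that
\begin{equation}\label{eq:kernel}
v=\frac{\det M'}{\cof M'},\qquad p^\top=\frac{\one^\top\adj M'}{\cof M'},\qquad q=\frac{(\adj M')\one}{\cof M'}
\end{equation}
are the value of $M$ and, when padded with zeros, optimal strategies of the two players in $M$.
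\end{lemma}

A \emph{profile} selects, for each location $l$, non-empty subsets of $\act_r(l)$ and $\act_s(l)$ of equal size.
The number of profiles is
\[K=\prod_{l\in L}\left(\binom{|\act_r(l)|+|\act_s(l)|}{|\act_r(l)|}-1\right)\leq 4^{nk}.\]

\section{Optimal Strategies in Concurrent Games}\label{sec:optimal}

In this section, we describe what the players have to do at a single point in time.
Suppose that $z\in\R^{L_c}$ lists the current values of the continuous locations.
In a discrete location, the players compete for the expected value of the successor.
In a continuous location, they compete for the expected gain per unit of time.
We therefore put $\bar z(l)=z(l)$ for $l\in L_c$ and
\begin{align*}
M_l(z)_{ab}&=\sum_{l'\in L}\mathbf P(l,a,b,l')\,\bar z(l'), & \bar z(l)&=\val M_l(z) && \text{for } l\in L_d,\\
M_l(z)_{ab}&=\sum_{l'\in L}\mathbf R(l,a,b,l')\,\big(\bar z(l')-z(l)\big), & F_l(z)&=\val M_l(z) && \text{for } l\in L_c.
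\end{align*}
The recursion is well founded because $L_d$ has no cycles.
The map $z\mapsto\bar z$ is non-expansive in the maximum norm.
Hence $F=(F_l)_{l\in L_c}$ is $2\lambda$-Lipschitz in this norm, and $2\lambda\sqrt n$-Lipschitz in the Euclidean norm.
Consequently,
\[-\dot f(t)=F(f(t))\]
has a unique solution on $[0,\tmax]$ for which $f(\tmax)$ is the indicator vector of $G\cap L_c$.
We write $f(l,t)$ for $\overline{f(t)}(l)$.

The following lemma is standard (cf.~\cite{Zachrisson,GuoZhang}).
We include the proof to cover discrete locations, and because we use equation~(\ref{eq:gain}) again.

\begin{lemma}\label{lem:optimal}
Let two timed-positional strategies choose, for all $l$ and $t$, optimal strategies of the matrix game $M_l(f(t))$.
Then both are optimal, and the game has the value $\sum_l\nu(l)f(l,0)$.
\end{lemma}

\begin{proof}
Fix any pair of strategies.
Let $Y_i=f(l,t')$ if the play enters $l$ at time $t'\leq\tmax$ with its $i$-th transition (for $i=0$: if it starts in $l$, with $t'=0$).
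If there are fewer than $i$ transitions, let $Y_i=f(l,\tmax)$ for the last location $l$.
The $Y_i$ are uniformly bounded, and almost surely they are eventually equal to the indicator of reaching $G$.
So their expectations converge to the payoff.

Condition on a path with $i$ transitions that enters $l\in L_c$ at time $t'$.
Let $p(t)$ and $q(t)$ be the decisions on this path, $r(l',t)$ the resulting rates, and $U(t)$ the probability that no further transition has occurred by time $t$.
Then $Y_{i+1}$ has the expectation $U(\tmax)f(l,\tmax)+\int_{t'}^{\tmax}U(t)\sum_{l'}r(l',t)f(l',t)\,dt$.
With $\dot U(t)=-U(t)\sum_{l'}r(l',t)$, the product rule shows that the expectation of $Y_{i+1}-Y_i$ is
\begin{equation}\label{eq:gain}
\int_{t'}^{\tmax}U(t)\Big(p(t)^\top M_l(f(t))\,q(t)-\val M_l(f(t))\Big)\,dt.
\end{equation}
For $l\in L_d$, it is the term in large brackets, taken at $t=t'$.
This term is non-negative if $p(t)$ is optimal in the matrix game, and non-positive if $q(t)$ is.
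\qed
\end{proof}

Equation~(\ref{eq:gain}) also shows why finite control has to allow for probabilities that vary between the switching points.

\begin{example}\label{ex:vary}
In the game from Figure~\ref{fig:example}, let $z$ be the value of the non-absorbing initial location.
Its matrix is diagonal with the entries $1-z$ and $1-2z$.
For $z<\frac12$, the matrix has the value $\frac{(1-z)(1-2z)}{2-3z}>0$, and the only optimal probability for $a_1$ is $\frac{1-2z}{2-3z}$.
As the remaining time grows, $z$ increases strictly from $0$ and stays below the equilibrium $\frac12$, so this probability decreases strictly.
A piecewise constant strategy therefore deviates from it almost everywhere.
If the safety player always gives a best reply in the matrix game, (\ref{eq:gain}) is negative.
Hence no piecewise constant strategy of the reachability player is optimal.
\end{example}

\section{Finite Optimal Control}\label{sec:finite}

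In this section, we establish finite optimal control for games without discrete locations.
By Lemma~\ref{lem:kernel}, some profile provides optimal decisions at every point in time.
What we have to exclude is that $f$ returns too often to the region in which a particular profile does so.

The proof for turn-based games in~\cite{RS} follows each positional strategy for a short time and compares the resulting analytic functions.
This is not possible here, because the denominators in~(\ref{eq:kernel}) may tend to $0$ as $f$ approaches the boundary of a region.
We use instead that $F$ is Lipschitz even at these points.
A \emph{rational field of degree at most $D$} is a map $\Phi=(A_1,\dots,A_n)/Q$, where the $A_i$ and $Q$ are real polynomials of degree at most $D$.

\begin{theorem}\label{thm:visits}
Let $n,s,D\geq 1$, let $F:\R^n\to\R^n$ be $\Lambda$-Lipschitz, and let $S\subseteq\R^n$ be defined by a conjunction of at most $s$ strict or non-strict polynomial inequalities of degree at most $D$.
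Suppose that $F$ coincides on $S$ with a rational field $\Phi$ of degree at most $D$ whose denominator has no zero in $S$.
Then, for every solution $x:[0,\tmax]\to\R^n$ of $\dot x=F(x)$, the set $\{t\mid x(t)\in S\}$ has at most
\[(1+\Lambda\tmax)\cdot(2n^nsD)^{O(n^3)}\]
boundary points in $[0,\tmax]$.
\end{theorem}

\begin{proofidea}
We replace the boundary of $S$ by a smooth algebraic manifold $V$ and consider the set of directions in which $V$ is seen from $x(t)$.
Every visit to $S$ changes this view by a fixed angle.

We then cut $V$ along walls into cells, on each of which the tangent space and the direction of the normal part of $\Phi$ are almost constant.
As long as a point $u(t)$ can follow $x(t)$ within one cell, the difference $x(t)-u(t)$ moves almost along a straight line.
By Lipschitz continuity, the error in its velocity is proportional to its length, so the error turns it only slowly, however short it is.
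It can therefore not leave a direction and quickly come back to it.

Hence, if the view of $V$ changes often, then so does the view of one of the walls.
The walls have a smaller dimension, and we conclude by induction.
\end{proofidea}

\medskip
The full proof is given in Appendices~\ref{app:views} to~\ref{app:count}.

To apply the theorem, we describe the region that belongs to a profile $\kappa$.
Without discrete locations, the entries of $M^\kappa_l:=M_l$ are linear in $z$.
Applying~(\ref{eq:kernel}) to the submatrix selected by $\kappa$, and padding with zeros, yields rational functions $v^\kappa_l$, $p^\kappa_l$, and $q^\kappa_l$ of $z$.
Let $Q_\kappa$ be the product of the $n$ denominators. (We ignore profiles for which it vanishes identically.)
We define $S_\kappa$ as the set of all $z$ with $Q_\kappa(z)\neq 0$ at which
\begin{equation}\label{eq:valid}
p^\kappa_l\geq 0,\qquad q^\kappa_l\geq 0,\qquad (p^\kappa_l)^\top M^\kappa_l\geq v^\kappa_l\one^\top,\qquad M^\kappa_l q^\kappa_l\leq v^\kappa_l\one
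\end{equation}
holds for all $l\in L$.
With $\delta=nk$, we have the following properties.
\begin{description}
\item[(P1)] All entries of $M^\kappa_l$, $v^\kappa_l$, $p^\kappa_l$, and $q^\kappa_l$ are quotients of polynomials of degree at most $\delta$ with the common denominator $Q_\kappa$.
\item[(P2)] The sets $S_\kappa$ cover $\R^{L_c}$.
\item[(P3)] On $S_\kappa$, the matrix game $M_l$ has the value $v^\kappa_l$ and the optimal strategies $p^\kappa_l$ and $q^\kappa_l$.
\end{description}
Here, (P2) is Lemma~\ref{lem:kernel}, and (P3) follows from~(\ref{eq:valid}) because the entries of $p^\kappa_l$, and those of $q^\kappa_l$, sum up to $1$.

\begin{theorem}\label{thm:continuous}
In a concurrent CTMG without discrete locations, both players have optimal finite strategies with at most $(1+\lambda\tmax)\cdot K\cdot(nk)^{O(n^4)}$ switching points.
\end{theorem}

\begin{proof}
By (P3), $F$ coincides on $S_\kappa$ with the rational field $\Phi_\kappa=(v^\kappa_l)_{l\in L_c}$.
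For each profile $\kappa$, we consider the set $S_\kappa$ and, for each entry $p$ of one of the vectors $p^\kappa_l$ and $q^\kappa_l$, the two sets
\[S_\kappa\cap\{p>0\}\qquad\text{and}\qquad S_\kappa\cap\{\langle\nabla p,\Phi_\kappa\rangle\geq 0\}.\]
These are at most $K(4nk+1)$ sets.
We write $Q_\kappa\neq0$ as $Q_\kappa^2>0$ and multiply the other conditions by $Q_\kappa^2$ or $Q_\kappa^4$.
By (P1), each set is then defined by at most $4nk+2$ polynomial inequalities of degree at most $4\delta$.

We apply Theorem~\ref{thm:visits} to each of these sets, the field $-F$, and the solution $f$, and we use all resulting boundary points in $(0,\tmax)$ as switching points.
As $\delta\leq k^n$, their number is at most $(1+\lambda\tmax)\cdot K\cdot(nk)^{O(n^4)}$.

Let $I$ be one of the open intervals between them.
On $I$, the membership of $f(t)$ in each of our sets is constant.
By (P2), there is thus a profile $\kappa$ with $f(I)\subseteq S_\kappa$, and we let the players choose $p^\kappa_l(f(t))$ and $q^\kappa_l(f(t))$ for $t\in I$.
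At the finitely many remaining times, they choose arbitrary optimal strategies of the matrix games.
These strategies are optimal by (P3) and Lemma~\ref{lem:optimal}.

On $I$, the function $f$ solves $-\dot f=\Phi_\kappa(f)$ with $Q_\kappa(f)\neq0$.
Hence $f$ is analytic on $I$, and so is every probability $p(f(t))$.
This probability is positive throughout $I$ or zero throughout $I$.
Its derivative $-\langle\nabla p,\Phi_\kappa\rangle(f(t))$ is non-positive throughout $I$ or positive throughout $I$.
\qed
\end{proof}

\section{Discrete Locations}\label{sec:discrete}

In this section, we allow for discrete locations.
The entries of a matrix $M_l$ may now contain the values of other matrix games.
The proof of Theorem~\ref{thm:continuous}, however, uses only (P1) to (P3) and $\delta\leq k^n$.
It therefore suffices to track the degrees through the nested games.

We order the locations such that the discrete ones come first, each of them after its discrete successors.
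For a profile $\kappa$, we define $M^\kappa_l$, $v^\kappa_l$, $p^\kappa_l$, and $q^\kappa_l$ along this order.
The matrix $M^\kappa_l$ is obtained from the definition of $M_l$ by writing $v^\kappa_{l'}$ in place of $\bar z(l')$ for all discrete successors $l'$, and the other three are obtained from $M^\kappa_l$ by~(\ref{eq:kernel}).
Again, we ignore $\kappa$ if a denominator vanishes identically.

\begin{lemma}\label{lem:degree}
There are polynomials $Q_\kappa$ such that these functions and the sets $S_\kappa$, defined by $Q_\kappa\neq0$ and~(\ref{eq:valid}), satisfy (P1) to (P3) with $\delta=k^n$.
\end{lemma}

\begin{proof}
We show by induction that, after $i$ locations, the coordinates of $z$ and all functions defined so far are quotients of polynomials of degree at most $k^i$ with a common denominator $Q_i$.
We start with $Q_0=1$.
For the next location $l$, the entries of $M^\kappa_l$ are linear combinations of these quotients.
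The selected submatrix is therefore $\tilde M/Q_i$, where $\tilde M$ has at most $k$ rows and entries of degree at most $k^i$.
Then~(\ref{eq:kernel}) reads
\[v^\kappa_l=\frac{\det\tilde M}{Q_i\cof\tilde M},\qquad (p^\kappa_l)^\top=\frac{\one^\top\adj\tilde M}{\cof\tilde M},\qquad q^\kappa_l=\frac{(\adj\tilde M)\one}{\cof\tilde M}.\]
The entries of $\adj\tilde M$ have degree at most $(k-1)k^i$, and $\det\tilde M$ has degree at most $k^{i+1}$.
So we can take $Q_{i+1}=Q_i\cof\tilde M$, and $Q_\kappa=Q_n$ provides (P1).

For (P2), fix $z$ and let $\kappa$ select, in every $M_l(z)$, a submatrix as in Lemma~\ref{lem:kernel}.
By induction along the order, $Q_i(z)\neq0$, $M^\kappa_l(z)=M_l(z)$, and $v^\kappa_l(z)=\val M_l(z)$ hold, and thus $z\in S_\kappa$.

For (P3), let $z\in S_\kappa$.
By~(\ref{eq:valid}), the matrix $M^\kappa_l(z)$ has the value $v^\kappa_l(z)$ and the optimal strategies $p^\kappa_l(z)$ and $q^\kappa_l(z)$.
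By induction along the order, it equals $M_l(z)$.
\qed
\end{proof}

In a turn-based location, a profile selects a $1\times1$ submatrix, so $p^\kappa_l$ and $q^\kappa_l$ are constant unit vectors.
With Lemma~\ref{lem:degree}, the proof of Theorem~\ref{thm:continuous} thus provides our main result.

\begin{theorem}\label{thm:main}
In every concurrent CTMG, both players have optimal finite strategies with a common set of at most
\[(1+\lambda\tmax)\cdot K\cdot(nk)^{O(n^4)}\ \leq\ (1+\lambda\tmax)\cdot 4^{nk}\cdot(nk)^{O(n^4)}\]
switching points.
In all turn-based locations, their decisions are deterministic, and constant between the switching points.
\end{theorem}

\section{Games with Many Switching Points}\label{sec:lower}

In this section, we show that a factor exponential in $nk$ cannot be avoided.
We start from a slow oscillation and add discrete locations one at a time, each of which multiplies the frequency by about $2^{k/2}$.
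Folding a function repeatedly is a familiar source of exponential lower bounds, for example in priced timed games~\cite{FIS}, and linear systems are simulated by Markov decision processes in~\cite{MSS}.
Concurrency allows us to perform many folds in a single location.

We call a linear combination of the functions $f(l,\cdot)$ of a game a \emph{signal}.
A \emph{sink} is a continuous location outside of $G$ in which all rates are $0$.

\begin{lemma}\label{lem:signal}
Let $M$ be a matrix of signals of a game with a sink.
We can add a discrete location, whose actions are the rows and columns of $M$, and whose matrix at time $t$ differs from $M(t)$ only by a fixed positive factor and by a signal that is added to all entries.
In particular, $\val M$ becomes a signal.
\end{lemma}

\begin{proof}
Write $M_{ab}=\sum_{l\in L}c_{ab}(l)f(l,\cdot)$.
As the sink has the value $0$, we can adjust its coefficient such that $\sum_lc_{ab}(l)=0$.
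Under $(a,b)$, the new location moves to $l$ with probability $1/|L|+\varepsilon c_{ab}(l)$, for a sufficiently small $\varepsilon>0$.
The entries of its matrix are $\varepsilon M_{ab}$ plus the average of the old values.
The old values do not change, since no transition enters the new location.
\qed
\end{proof}

It is well known that small parametric linear programs can have exponentially many pieces~\cite{Murty}.
The program below combines the relaxed folding of Ben-Tal and Nemirovski~\cite{BTN} with the expansion of a parabola into iterated tent maps, as used by Yarotsky~\cite{Yarotsky}.

\begin{lemma}\label{lem:fold}
For every $j\geq0$, there are $(j+2)\times(2j+3)$ matrices $M_0$ and $M_1$ such that, for $r\in[0,1]$, we have $\val(M_0+rM_1)\geq0$ if, and only if, $2^jr\in\Z$.
\end{lemma}

\begin{proof}
The rows of $M_0+rM_1$ correspond to variables $e,g_0,\dots,g_j$, and its columns list the coefficients of the inequalities
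\[\pm(g_0-re)\geq0,\qquad\sum_{i=1}^j4^{-i}g_i-(1-r)g_0\geq0,\]
\[2g_{i-1}-g_i\geq0,\qquad 2e-2g_{i-1}-g_i\geq0\qquad\text{for }i=1,\dots,j.\]
The value is non-negative if, and only if, this system has a non-negative solution other than $0$.
As $e=0$ forces all variables to be $0$, we may assume $e=1$.
With $\tent(g)=\min\{2g,2-2g\}$ and $\omega(g)=g(1-g)$, the system then reads $g_0=r$, $0\leq g_i\leq\tent(g_{i-1})$, and $\sum_i4^{-i}g_i\geq\omega(r)$.

We have $4\omega(g)=\tent(g)+\omega(\tent(g))$, and $g+\omega(g)$ is strictly increasing on $[0,1]$.
Hence $4\omega(g_{i-1})\geq g_i+\omega(g_i)$, with equality exactly for $g_i=\tent(g_{i-1})$.
Summing up provides $\omega(r)\geq\sum_i4^{-i}g_i+4^{-j}\omega(g_j)$.
The system is therefore solvable if, and only if, $\tent^j(r)\in\{0,1\}$, which is equivalent to $2^jr\in\Z$.
\qed
\end{proof}

\begin{theorem}\label{thm:lower}
For all $n\geq11$ and $k\geq3$, there is a concurrent CTMG with $n$ locations, at most $k$ actions per player and location, and $\lambda=2$ such that, for every $\tmax$, every optimal finite strategy of the reachability player has at least
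\[(\lfloor\tmax/\pi\rfloor-1)\cdot2^{(n-10)\lfloor(k-1)/2\rfloor}\]
switching points.
\end{theorem}

\begin{proof}
We start with six continuous locations without choices: a goal, a sink, and a cycle $c_0\to c_1\to c_2\to c_3\to c_0$ with rates $1$.
In addition, $c_0$ moves to the goal, and the other $c_i$ move to the sink, with rate $1$.
Let $f_i=f(c_i,\cdot)$, so that $-\dot f_i=f_{i+1}-2f_i$ for $i\neq0$ (indices modulo $4$) and $-\dot f_0=f_1-2f_0+1$.
The goal provides the constant signal $1$.
The signals $\xi=f_0-f_2-\frac25$ and $\zeta=f_1-f_3+\frac15$ satisfy
\[-\dot\xi=\zeta-2\xi\qquad\text{and}\qquad-\dot\zeta=-\xi-2\zeta.\]
Thus $(\xi,\zeta)$, which is not $0$ at $\tmax$, spirals around the origin with angular speed $1$.

We apply Lemma~\ref{lem:signal} to the columns $(\xi,-\xi)^\top$ and $(\zeta,-\zeta)^\top$, which makes $\mu=|\xi|+|\zeta|>0$ and $\xi_0=\frac12(\xi+\mu)$ signals.
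We call an interval a \emph{sweep} of a function if its image contains $[0,1]$, and we count only sweeps with pairwise disjoint interiors.
The function $r_0=\xi_0/\mu$ alternates between $0$ and $1$ at the zeros of $\zeta$, so it has at least $\lfloor\tmax/\pi\rfloor-1$ sweeps.

Take the matrices of Lemma~\ref{lem:fold} for $j=\lfloor(k-3)/2\rfloor$.
For a sufficiently large $C$, the function $\varphi(r)=1+C\val(M_0+rM_1)$ is alternately at least $1$ and at most $0$ at the multiples of $2^{-(j+1)}$ in $[0,1]$.
With one new location for each $i<n-10$, we obtain the signals
\[\xi_{i+1}=\mu+C\val(\mu M_0+\xi_iM_1).\]
The quotients $r_i=\xi_i/\mu$ satisfy $r_{i+1}=\varphi(r_i)$.
By the intermediate value theorem, each sweep of $r_i$ contains a monotone sequence of times at which $r_i$ runs through all these multiples.
It therefore contains $2^{j+1}$ sweeps of $r_{i+1}$.
As $j+1=\lfloor(k-1)/2\rfloor$, the number of sweeps of $r_{n-10}$ is at least the claimed bound.

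Finally, we add a discrete location $l_*$ for the column $(\xi_{n-10},\mu-\xi_{n-10})^\top$, and an initial location that moves to $l_*$ with rate $1$.
This makes $n$ locations.
In $l_*$, the first action is strictly better when $r_{n-10}>\frac12$, and the second when $r_{n-10}<\frac12$.
The time at which $l_*$ is entered has a positive density.
If a strategy gives positive weight to the worse action on a set of times of positive measure, then, against the safety strategy from Lemma~\ref{lem:optimal}, all increments in the proof of that lemma have non-positive expectation, and one has negative expectation.
Such a strategy is not optimal.
Both cases occur on non-empty open subsets of every sweep, so an optimal finite strategy has a switching point in the interior of every sweep.
\qed
\end{proof}

For $k\geq n^3\log n$, we have $(nk)^{O(n^4)}=2^{O(nk)}$.
For these $k$ and $n\geq11$, the worst-case number of switching points per unit of $1+\lambda\tmax$ is therefore $2^{\Theta(nk)}$.

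\section{Variances}\label{sec:variances}

In this section, we briefly consider a restriction of the games and a generalisation of the objective.

\paragraph{Turn-Based Games. }
If all locations are turn-based, then the profiles are the pairs of deterministic positional strategies, and $K\leq k^n$.
For a fixed number of locations, the bound of Theorem~\ref{thm:main} is then polynomial in $k$.
The exponential growth in $k$ from Theorem~\ref{thm:lower} is thus caused by concurrency.

\paragraph{Payoffs at $\tmax$. }
The upper bound does not depend on the vector $f(\tmax)$.
Theorem~\ref{thm:main} therefore holds with the same proof if the payoff is the expectation of an arbitrary real function of the location that is occupied at time $\tmax$.
This includes the probability of being in a non-absorbing goal region at that time.

\newpage
\appendix
\section*{\Large Appendix}

The appendix contains the proof of Theorem~\ref{thm:visits}, and $n$, $s$, and $D$ are the parameters of that theorem.
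Appendix~\ref{app:views} introduces views, Appendix~\ref{app:walls} passes from a manifold to its walls, and Appendix~\ref{app:count} does the counting.
Trading intersections for tangencies on a set of smaller dimension is the idea of Khovanskii's version of Rolle's theorem~\cite{Khovanskii}.
Our curve need not meet the smaller set, which is why we count changes of the view.

Besides Sard's theorem and the implicit function theorem, we use the Milnor--Thom bound~\cite{Milnor}: the common zero set in $\R^q$ of polynomials of degree at most $d$ has at most $d(2d-1)^{q-1}\leq(2d)^q$ connected components.

\section{Views of Algebraic Manifolds}\label{app:views}

We work in $\R^m$ for $m=n+1$, with the Euclidean norm and the induced operator norm.
For $y\neq0$, we write $\hat y=y/|y|$, and we use that
\begin{equation}\label{eq:hat}
|\hat y-\hat z|\leq2|y-z|/|y|.
\end{equation}
We fix the constants
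\[\eta=10^{-4},\qquad\delta_c=(6m)^c(s+2)D,\qquad\Delta=\delta_{m+1},\qquad\beta=(6m\Delta)^{2m+2},\]
\[r=\frac{4m}{\eta},\qquad W=2m^2r,\qquad X=(2\beta+1)r^{2m^2},\qquad\alpha=\frac1{W\beta\,(100m^3/\eta)^m}.\]

\paragraph{\bf Manifolds. }
For polynomials $P_1,\dots,P_c$, let $\Reg(P_1,\dots,P_c)$ be the set of their common zeros at which the gradients are linearly independent.
A \emph{$c$-manifold} is a compact and relatively open subset of such a set, where all $P_i$ have degree at most $\delta_c$.
It is a smooth manifold of codimension $c$ without boundary, and it is empty for $c=m+1$.

\paragraph{\bf Configurations. }
For $c\geq1$ and $\Lambda>0$, a \emph{$(c,\Lambda)$-configuration} consists of a $c$-manifold $V$, a rational field $\Phi$ of degree at most $D$ whose denominator has no zero in $V$, and a $C^1$ curve $x:[0,\tmax]\to\R^m\setminus V$ such that
\begin{equation}\label{eq:config}
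|\dot x(t)-\Phi(u)|\leq\Lambda\,|x(t)-u|\qquad\text{for all }t\in[0,\tmax]\text{ and }u\in V.
\end{equation}

\paragraph{\bf Views. }
We put $\view(V,t)=\{\hat y\mid y\in x(t)-V\}$.
A closed interval is \emph{changing} for $V$ if it contains times $t$ and $t'$, in either order, such that some point of $\view(V,t)$ has distance at least $\alpha$ from $\view(V,t')$.

\medskip
We first show that a subspace can be tilted away from views of small dimension.
The covering argument in the proof is the classical one for the metric entropy of semialgebraic sets (cf.~\cite{YC}).

\begin{lemma}\label{lem:tilt}
Let $E\subseteq\R^m$ be a subspace of dimension $c\geq1$, and let $V'$ be a union of at most $W$ many $(c+1)$-manifolds with $x(t)\notin V'$.
Then there is a linear map $H:E\to E^\perp$ with $\|H\|\leq\eta$ such that all points of $\view(V',t)$ have distance more than $\alpha$ from $E_H=\{w+Hw\mid w\in E\}$.
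\end{lemma}

\begin{proof}
Let $d=m-c$. For $d=0$, the set $V'$ is empty, so let $d\geq1$.
Consider one of the manifolds, with equations $P_1,\dots,P_{c+1}$, and let $\gamma$ be the Gram determinant of their gradients.
Its view is contained in the projection $A$ to the coordinates $p$ of the set of all $(p,u,a,b)\in\R^{2m+2}$ with
\[P_1(u)=\dots=P_{c+1}(u)=0,\quad ab\,\gamma(u)=1,\quad|p|^2=1,\quad x(t)-u=a^2p.\]
These equations have degree at most $3m\Delta$.
By the Milnor--Thom bound, the intersection of $A$ with any affine subspace has at most $\beta$ components.

The set $A$ is a smooth image of a manifold of dimension $d-1$, so its projections to any $d$ coordinates are null sets.
We can therefore shift a cubical grid of mesh $\alpha/m$ such that $A$ meets no face of codimension $d$ or more.
For each closed cube that meets $A$, take a face of least dimension that meets $A$ (possibly the cube itself).
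As $A$ misses the relative boundary of this face, the relative interior contains a whole component of the intersection of $A$ with the affine hull of the face.
At most $2^m(3m/\alpha)^{d-1}$ such hulls meet the unit sphere, and a face belongs to at most $2^m$ cubes.
Hence $A$ meets at most $(12m)^m\beta\alpha^{1-d}$ cubes, each of diameter at most $\alpha$.
In total, we find at most $W(12m)^m\beta\alpha^{1-d}$ unit vectors such that every point of $\view(V',t)$ is within distance $\alpha$ of one of them.

We now choose the entries of $H$, with respect to orthonormal bases, independently and uniformly from $[-\eta/m,\eta/m]$, which ensures $\|H\|\leq\eta$.
Let $p=p_E+p_\perp\in E\oplus E^\perp$ be one of our unit vectors.
If $\dist(p,E_H)\leq2\alpha$, then $|p_\perp-Hp_E|\leq3\alpha$, which is possible only if $|p_E|\geq\frac12$.
In this case, some coordinate of $p_E$ has absolute value at least $\frac1{2m}$.
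Given all columns of $H$ except the one for this coordinate, the $d$ coordinates of $Hp_E$ are independent and uniform on intervals of length at least $\eta/m^2$.
The probability of $\dist(p,E_H)\leq2\alpha$ is thus at most $(6\alpha m^2/\eta)^d$.
Summed over all $p$, this is at most $W\beta(72m^3/\eta)^m\alpha<1$.
\qed
\end{proof}

\section{From a Manifold to its Walls}\label{app:walls}

Fix a $(c,\Lambda)$-configuration with $V\neq\emptyset$.
Let $\Pi(u)$ be the orthogonal projection onto the normal space of $V$ at $u$, and put
\[\sigma=\Lambda\cdot\dist\big(x([0,\tmax]),V\big)>0,\qquad\Psi=\Pi\Phi,\qquad\psi=\frac{\Psi}{\sqrt{|\Psi|^2+\sigma^2}}.\]
We have $\Pi=\mathbf J^\top(\mathbf J\mathbf J^\top)^{-1}\mathbf J$ for the Jacobian $\mathbf J$ of the equations of $V$.
So the entries $\Pi_{ij}$ are quotients of polynomials of degree at most $2m\delta_c$ with a common denominator, the same holds for the coordinates of $\Psi$ with degree at most $3m\delta_c$, and the squares $\psi_i^2$ are quotients of polynomials of degree at most $6m\delta_c=\delta_{c+1}$.
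None of the denominators has a zero in $V$.

\paragraph{\bf Walls and Cells. }
By Sard's theorem, we can choose fewer than $r$ thresholds $\theta$ that cut $[-1,1]$ into intervals of length at most $\eta/m$, such that each $\theta$ is a regular value of all $\Pi_{ij}$, and each $\theta^2$ is a regular value of all $\psi_i^2$, as functions on $V$.
The \emph{walls} of $V$ are the sets $\{u\in V\mid\Pi_{ij}(u)=\theta\}$ and $\{u\in V\mid\psi_i(u)^2=\theta^2\}$.
There are at most $W$ walls.
Clearing the denominator shows that each wall is a $(c+1)$-manifold, and with $\Phi$ and $x$ it forms a $(c+1,\Lambda)$-configuration.

We group the remaining points of $V$ into \emph{cells}, according to the intervals that contain the $m^2+m$ numbers $\Pi_{ij}(u)$ and $\psi_i(u)$.
There are at most $r^{2m^2}$ cells, which need not be connected.
A cell is open in $V$, its boundary is contained in the walls, and any two of its points satisfy
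\begin{equation}\label{eq:cell}
\|\Pi(u)-\Pi(u')\|\leq\eta\qquad\text{and}\qquad|\psi(u)-\psi(u')|\leq\eta.
\end{equation}

\paragraph{\bf Sightings. }
Fix a unit vector $v$.
A time $t$ is \emph{near} if there is a \emph{witness} $u\in V$ with $|\hat y-v|\leq\eta$ for $y=x(t)-u$.
It is \emph{far} if $\dist(v,\view(V,t))\geq\frac34$.
A \emph{sighting} is a closed interval that contains a near and a far time.

\begin{lemma}\label{lem:wall}
If a closed interval $J\subseteq[0,\tmax]$ of length at most $\eta/\Lambda$ contains $X$ pairwise disjoint sightings, then $J$ is changing for some wall of $V$.
\end{lemma}

\begin{proof}
Assume that $J$ is not changing for any wall, and let $V'\subseteq V$ be the union of the walls.
Then, for all $t,t'\in J$, every point of $\view(V',t)$ has distance less than $\alpha$ from $\view(V',t')$.
Choosing a far time for $t'$ provides
\begin{equation}\label{eq:free}
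|p-v|>\tfrac12\qquad\text{for all }t\in J\text{ and }p\in\view(V',t).
\end{equation}
In particular, no witness of a near time in $J$ lies on a wall.
So there is a cell $U$ that contains witnesses for $2\beta+1$ of the sightings.
Taking every other one of them, we obtain $\beta+1$ near times with witnesses in $U$, and with a far time between any two of them.
Let $t_0$ be one of these near times, $u_0\in U$ its witness, and $\Pi_0=\Pi(u_0)$.

\medskip\noindent\emph{Step 1: $v$ is transversal to the cell.}
We claim that $|\Pi_0v|\geq\frac13$.
Otherwise, $|\Pi(u)v|<0.4$ holds on $U$ by~(\ref{eq:cell}).
The tangent vector $v-\Pi(u)v$ then forms an angle of at most $\arcsin0.4<\frac12$ with $v$, and its inner product with $v$ is at least $0.84$.
Let $u$ move on $V$ from $u_0$ with velocity $-(v-\Pi(u)v)$.
While $u$ is in $U$, the vector $x(t_0)-u$ stays in the closed convex cone of half-angle $\arcsin0.4$ around $v$, and its component along $v$ grows with rate at least $0.84$.
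As $V$ is compact, $u$ reaches the boundary of $U$, which contradicts~(\ref{eq:free}).

\medskip\noindent\emph{Step 2: a complement to all tangent spaces.}
Let $E=\R v\oplus(\operatorname{im}\Pi_0\cap v^\perp)$, which has dimension $c$.
For $w=av+w'$ in this decomposition, we have $|\Pi_0w|^2=a^2|\Pi_0v|^2+|w'|^2\geq|w|^2/9$.
Take $H$ from Lemma~\ref{lem:tilt} for $E$, $V'$, and $t_0$.
As $J$ is not changing for any wall,
\begin{equation}\label{eq:miss}
x(t)-u\notin E_H\qquad\text{for all }t\in J\text{ and }u\in V'.
\end{equation}
For $u\in U$ and $w\in E$, we get $|\Pi(u)(w+Hw)|\geq(\frac13-2\eta)|w|\geq\frac14|w+Hw|$.
Hence $E_H$ is a complement of the tangent space of $V$ at $u$, and the projection $R(u)$ onto $E_H$ along this tangent space satisfies
\[R(u)\Pi(u)=R(u),\qquad\Pi(u)R(u)=\Pi(u),\qquad\|R(u)\|\leq4.\]
From $R(u)-R(u_0)=R(u)\big(\Pi(u)-\Pi_0\big)\big(\mathrm{id}-R(u_0)\big)$, we also obtain
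\begin{equation}\label{eq:R}
\|R(u)-R(u_0)\|\leq20\eta.
\end{equation}

\medskip\noindent\emph{Step 3: shadows.}
The set $\Gamma=\{(t,u)\in J\times U\mid x(t)-u\in E_H\}$ is compact, because by~(\ref{eq:miss}) it does not change when $U$ is replaced by its closure.
By Step~2, the quotient map from $U$ to $\R^m/E_H$ is a local diffeomorphism, so $\Gamma$ is locally the graph of a $C^1$ function of $t$.
Thus $\Gamma$ is a finite covering of the interval $J$, that is, a disjoint union of graphs of $C^1$ functions from $J$ to $U$.
We call these functions \emph{shadows}.
For a fixed $t$, their values are isolated common zeros of the equations of $V$ in the affine space $x(t)+E_H$.
By the Milnor--Thom bound, there are at most $\beta$ shadows.

\medskip\noindent\emph{Step 4: witnesses are close to shadows.}
Let $t$ be one of our near times, $u\in U$ its witness, and $y=x(t)-u$.
The vector $z=y-|y|(v+Hv)$ satisfies $|z|\leq2\eta|y|$ and $y-z\in E_H$.
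Consider the path on $U$ with $u_\tau=u$ for $\tau=0$ and $\frac d{d\tau}u_\tau=z-R(u_\tau)z$, which is a tangent vector.
Its speed is at most $10\eta|y|$.
For $\tau\leq1$, the direction of $x(t)-u_\tau$ is therefore within $21\eta$ of $v$, by~(\ref{eq:hat}).
By~(\ref{eq:free}), the path cannot approach the boundary of $U$, so it exists up to $\tau=1$.
Since $x(t)-u_\tau\in(1-\tau)z+E_H$, it ends in the value of a shadow at time $t$.

We have $\beta+1$ near times and at most $\beta$ shadows.
So there are a shadow $u(\cdot)$ and times $t_1<t_2<t_3$ in $J$, of which $t_2$ is far, such that $y(t)=x(t)-u(t)$ satisfies
\begin{equation}\label{eq:return}
|\hat y(t_1)-v|\leq0.01,\qquad|\hat y(t_2)-v|\geq\tfrac34,\qquad|\hat y(t_3)-v|\leq0.01.
\end{equation}

\medskip\noindent\emph{Step 5: $y$ moves almost along a line.}
As $\dot y$ lies in $E_H$ and $\dot u$ is tangent to $V$, we have
\[\dot y=R(u)\dot x=R(u)\Psi(u)+R(u)\big(\dot x-\Phi(u)\big).\]
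By~(\ref{eq:config}), the last summand has norm at most $4\Lambda|y|$.
We claim that there is a unit vector $h$ such that, throughout $J$,
\begin{equation}\label{eq:line}
\dot y=w+e,\qquad|e|\leq8\Lambda|y|,\qquad\text{and}\qquad w=0\ \text{ or }\ |\hat w-h|\leq0.01.
\end{equation}
If $|\psi(u_0)|\leq\frac12$, then $|\psi|^2\leq\frac12$ holds on $U$, which means $|\Psi(u)|\leq\sigma\leq\Lambda|y|$.
We can then take $w=0$ and any $h$.
Otherwise, let $w=R(u)\Psi(u)$, which is a positive multiple of $R(u)\psi(u)$, and let $h$ be the direction of $R(u_0)\psi(u_0)$.
By~(\ref{eq:cell}) and~(\ref{eq:R}), these two vectors differ by at most $24\eta$.
Moreover, $|R(u_0)\psi(u_0)|\geq|\Pi_0R(u_0)\psi(u_0)|=|\psi(u_0)|>\frac12$.
By~(\ref{eq:hat}), we get $|\hat w-h|\leq96\eta\leq0.01$.

\medskip\noindent\emph{Step 6: $y$ cannot return.}
Let $\ell_0$ be the direction of $v-\hat y(t_2)$, so that $\langle\ell_0,v\rangle=-\langle\ell_0,\hat y(t_2)\rangle\geq\frac38$.
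Choose $\epsilon\in\{1,-1\}$ with $\epsilon\langle\ell_0,h\rangle\geq0$, and put $\ell=\ell_0+\epsilon h/8$ and $\chi(t)=\langle\ell,\hat y(t)\rangle$.
Then $|\ell|\leq\frac98$, and~(\ref{eq:return}) and~(\ref{eq:line}) provide
\[\chi(t_1)>0.1,\qquad\chi(t_2)<-0.1,\qquad\chi(t_3)>0.1,\qquad\epsilon\langle\ell,w\rangle\geq0.1|w|.\]
Whenever $|\chi|\leq0.1$, we thus have
\[\epsilon\dot\chi=\frac{\epsilon\langle\ell-\chi\hat y,\,w+e\rangle}{|y|}\geq-\frac{1.25\,|e|}{|y|}\geq-10\Lambda.\]
For $\epsilon=1$, the fall of $\chi$ from $0.1$ to $-0.1$ between $t_1$ and $t_2$ takes time at least $0.02/\Lambda$.
For $\epsilon=-1$, the same holds for its rise between $t_2$ and $t_3$.
Both contradict the bound on the length of $J$.
\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:visits}}\label{app:count}

Lemma~\ref{lem:wall} turns large changes of the view of a manifold into small changes of the view of a wall.
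To iterate it, we magnify small changes by a linear map.
This increases $\Lambda$, but not the degrees, so the same $\alpha$ serves in every round.

\begin{lemma}\label{lem:count}
In a $(c,\Lambda)$-configuration, there are at most $(1+\Lambda\tmax)\cdot\Delta^{O(m^3)}$ pairwise disjoint changing intervals.
\end{lemma}

\begin{proof}
Let $N_c(\Lambda)$ be the supremum of this number over all $(c,\Lambda)$-configurations.
We have $N_{m+1}(\Lambda)=0$.
Let $c\leq m$, and consider a configuration with $N\geq1$ disjoint changing intervals.
Each of them comes with times $t,t'$ and a point $p\in\view(V,t)$ at distance at least $\alpha$ from $\view(V,t')$.
The unit sphere has an $\frac{\eta\alpha}4$-net of size at most $Y=(\frac{12}{\eta\alpha})^m$.
So there is a unit vector $v$ such that, for at least $N/Y$ of the intervals, $|p-v|\leq\eta\alpha/4$, and hence $\dist(v,\view(V,t'))\geq\alpha/2$.

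Let $B$ be the linear map that fixes $v$ and stretches $v^\perp$ by the factor $2/\alpha$.
As $|y|\leq|By|\leq\frac2\alpha|y|$, the triple of $BV$, $B\circ\Phi\circ B^{-1}$, and $Bx$ is a $(c,\Lambda')$-configuration for $\Lambda'=2\Lambda/\alpha$.
The map $B$ multiplies the tangent of every acute angle with $v$ by $2/\alpha$, and angles that are not acute remain so.
For $p$, this tangent is at most $\eta\alpha/2$, and so it is at most $\eta$ for $Bp$.
The points of $\view(V,t')$ form angles of at least $\alpha/2$ with $v$, and so their images form angles of at least $\pi/4$.
As $2\sin\frac\pi8>\frac34$, our $N/Y$ intervals are sightings in the new configuration.

We cut $[0,\tmax]$ into $q\leq1+\Lambda'\tmax/\eta$ segments of length at most $\eta/\Lambda'$ and discard the sightings that contain a cut point.
Within each segment, we collect the others in groups of $X$ consecutive sightings and discard the rest.
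At most $qX$ sightings are discarded, so we get at least $N/(XY)-q$ groups, whose convex hulls are disjoint.
By Lemma~\ref{lem:wall}, each hull is changing for one of the at most $W$ walls of $BV$.
Therefore
\[N_c(\Lambda)\leq XY\Big(W\cdot N_{c+1}(2\Lambda/\alpha)+1+\frac{2\Lambda\tmax}{\alpha\eta}\Big).\]
With $\Xi=4XYW/(\alpha\eta)$, downward induction provides $N_c(\Lambda)\leq\Xi^{m+1-c}(1+\Lambda\tmax)$.
Finally, $1/\alpha=\Delta^{O(m)}$ and $X,Y=\Delta^{O(m^2)}$, and thus $\Xi=\Delta^{O(m^2)}$.
\qed
\end{proof}

It remains to turn visits to $S$ into changing intervals.

\begin{proof}[of Theorem~\ref{thm:visits}]
We may assume $\Lambda>0$.
Consider any finite number $N\geq1$ of boundary points.
Around them, we choose disjoint closed intervals $I_i$ and times $t_i,t_i'\in I_i$ with $x(t_i)\in S$ and $x(t_i')\notin S$.

We first pass to a compact set.
We replace each strict inequality $g>0$ in the definition of $S$ by $g-\varepsilon_0\geq0$ for a small $\varepsilon_0>0$, and add the inequality of a large ball.
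This yields a compact set $S_0=\{g_0\geq0,\dots,g_s\geq0\}\subseteq S$ that contains all $x(t_i)$.
Choose $\rho>0$ with $\dist(x(t_i'),S_0)\geq2\rho$ for all $i$.

As $\varepsilon>0$ tends to $0$, the compact sets $S_\varepsilon=\{g_0+\varepsilon\geq0,\dots,g_s+\varepsilon\geq0\}$ decrease to $S_0$.
We can therefore fix $\varepsilon$ such that, for all $u\in S_\varepsilon$, the denominator of $\Phi$ does not vanish at $u$,
\[|F(u)-\Phi(u)|\leq\Lambda\rho,\qquad\text{and}\qquad\dist(u,S_0)\leq\rho.\]
Let $P=\prod_j(g_j+\varepsilon)$, which has degree at most $(s+2)D$.
Take a regular value $\theta$ of $P$ with $0<\theta<\varepsilon^{s+1}$, and put $Z=\{u\in S_\varepsilon\mid P(u)=\theta\}$.
This set is compact.
It is relatively open in $\Reg(P-\theta)$, because all factors of $P$ are positive on it.
We have $P(x(t_i))>\theta$, the point $x(t_i')$ lies outside of $S_\varepsilon$, and $P$ vanishes on the boundary of $S_\varepsilon$.
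So $x$ meets $Z$ during $I_i$, while $\dist(x(t_i'),Z)\geq\rho$.

Finally, we lift the curve off $Z$.
In $\R^m=\R^n\times\R$, consider the $2$-manifold $V=Z\times\{0\}$, the field $(\Phi,0)$, and the curve $(x(t),\rho)$.
For $u\in Z$, we have
\[|\dot x(t)-\Phi(u)|\leq\Lambda|x(t)-u|+\Lambda\rho\leq2\Lambda\,|(x(t),\rho)-(u,0)|,\]
so this is a $(2,2\Lambda)$-configuration.
When $x(t)\in Z$, the view contains the last unit vector.
At time $t_i'$, all points of the view form an angle of at least $\pi/4$ with this vector.
Hence all $I_i$ are changing, and Lemma~\ref{lem:count} provides
\[N\leq(1+2\Lambda\tmax)\cdot\Delta^{O(m^3)}\leq(1+\Lambda\tmax)\cdot(2n^nsD)^{O(n^3)}.\]
As this holds for every finite set of boundary points, the theorem follows.
\qed
\end{proof}

\end{document}
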